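# A Fixed-Dimension Lower Bound for the Method of Multipliers with Deterministic Nonnegative Stepsize Rules

Claude

*Autonomous unpublished manuscript*

***Abstract*—With a fixed penalty parameter, the method of multipliers is a gradient method for a dual problem whose dimension is the number $m$ of constraints. When $m=1$ and the initial distance to a multiplier is known, suitable stepsizes reach accuracy $\epsilon$ in $O(\ln(1/\epsilon))$ iterations. We show that this is impossible for many constraints. Fix $m\ge4$, a small $\epsilon$, and any deterministic rule that computes nonnegative stepsizes, however large, from the dual values and gradients at the iterates. Then some linear program with $m$ constraints requires at least of the order of $[\ln(1/\epsilon)/\ln\ln(1/\epsilon)]^{\lfloor m/4\rfloor}$ iterations. Hence no such rule has a problem-independent geometric rate when $m\ge 8$, and none has an iteration bound polynomial in $m$ and $\ln(1/\epsilon)$. The same bound holds for gradient descent with such rules on smooth convex functions on $R^m$, even if the rule is told the minimizer.**

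## I. Introduction

The method of multipliers of Hestenes [9] and Powell [15] performs gradient ascent on a smooth dual functional. Bertsekas [3] proved that, for convex programs, its stepsize may be varied up to nearly twice the penalty parameter, and he used this freedom to accelerate the method by extrapolation. He also conjectured that extrapolation is far more effective with one constraint than with several. This raises the question of how much any stepsize rule can achieve with a given number $m$ of constraints.

A good deal is now known when the dimension is unrestricted. Long steps improve the order of convergence of gradient descent [1] and of the relaxed proximal point method [17]. The limits of predetermined schedules have been found [13], [11], and adaptive rules can exceed those limits [6]. Limits on dimension-independent guarantees for adaptive rules are given in [7]. These lower bounds do not address a fixed $m$. For fixed $m$, the only bound known to us that covers all adaptive rules is the bound of order $m\ln(1/\epsilon)$, which holds for every first-order method and is attained by cutting plane methods [14].

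There are reasons to hope that stepsizes alone could come close to that bound. On a quadratic they give finite termination (see [8]). They give logarithmic or polylogarithmic iteration counts in one dimension, locally under fourth-order growth [5], [4], and for sums of well-conditioned functions on orthogonal subspaces [12].

The purpose of this paper is to show that, for deterministic nonnegative rules, the worst-case number of iterations is at least a power of $\ln(1/\epsilon)$ *whose exponent grows linearly with $m$*. This proves a worst-case form of the conjecture of [3]. The bound holds even if the rule knows where the solution lies, so the obstacle is the difficulty of steering to it along gradients.

The proof uses the resisting oracle technique of Nemirovsky and Yudin [14]. Blocks of widely different curvature, in which a long step for one block must be repaired by many short steps for another, appear in the upper bounds of Kelner *et al.* [12]. The main task here is to keep an adaptive rule from learning a quick repair and using it repeatedly. Section III gives the result and its proof, and Section IV discusses its consequences and scope.

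## II. The Method of Multipliers with a General Stepsize Rule

We study the problem

$$\text{minimize } f_0(x)\quad\text{subject to } x\in X\subset R^n,\quad f_j(x)\le0,\quad j=1,\dots,m, \tag{1}$$

where $X$ is closed and convex and $f_0,\dots,f_m$ are finite convex functions. We work under the hypotheses of [3].

*Assumption 1:* The set of optimal solutions is nonempty and compact.

*Assumption 2:* The set of Lagrange multipliers is nonempty and compact.

Let $g_0(y)=\inf_{x\in X}\{f_0(x)+\sum_j y^jf_j(x)\}$ for $y\ge0$, with $g_0=-\infty$ elsewhere, and let $g^*=\max g_0$. For $c>0$, let $g_c(y)$ be the minimum over $X$ of the augmented Lagrangian

$$f_0(x)+\frac1{2c}\sum_{j=1}^m\big[\max\{0,y^j+cf_j(x)\}^2-(y^j)^2\big].$$

One such minimization yields $g_c(y)$ and $\nabla g_c(y)$. The following properties are standard [16].

*Property 1:* We have $g_c(y)=\max_{y'}\{g_0(y')-\|y'-y\|^2/2c\}$. The unique maximizer is $\tilde y=y+c\nabla g_c(y)$, and $\nabla g_c(y)$ is a supergradient of $g_0$ at $\tilde y$.

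*Property 2:* The function $g_c$ is concave and its gradient has Lipschitz constant $1/c$. It has the same maximum value and maximizers as $g_0$.

We consider the iteration

$$y_{k+1}=y_k+a_k\nabla g_c(y_k), \tag{2}$$

$$a_k=A_k\big(g_c(y_0),\nabla g_c(y_0),\dots,g_c(y_k),\nabla g_c(y_k)\big)\in[0,\infty). \tag{3}$$

A *stepsize rule* is any sequence of functions $A_k$. They may depend on $m$, $c$ and the required accuracy, and they need not be bounded, continuous or computable. The data in (3) determine all differences $y_j-y_l$, as well as the value and a supergradient of $g_0$ at each $\tilde y_j$. Thus (3) includes the extrapolation rules of [3].

For $m=1$ and $|y_0-y^*|\le1$, where $y^*$ is a multiplier, the bisection rule $a_k=2^{-k-1}/|\nabla g_c(y_k)|$ either stops at a multiplier or gives $|y_k-y^*|\le2^{-k}$. Hence $g^*-g_c(y_k)\le4^{-k}/2c$ on every problem. The next section shows what happens for larger $m$.

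## III. The Lower Bound

*Proposition 1:* For each $m\ge4$ there are constants $\beta_m,\epsilon_m>0$ with the following property. Let $c>0$, $0<\epsilon\le\epsilon_m$ and a stepsize rule (3) be given. Then there are a linear program (1), satisfying Assumptions 1 and 2 with a unique multiplier $y^*$, and a point $y_0\ge0$ with $\|y_0-y^*\|=1$, such that

$$g^*-g_c(y_k)\ge g^*-g_0(\tilde y_k)\ge\frac{\epsilon}{c},\qquad \|\nabla g_c(y_k)\|\ge\frac\epsilon c \tag{4}$$

for all

$$k\le\beta_m\left(\frac{\ln(1/\epsilon)}{\ln\ln(1/\epsilon)}\right)^{\lfloor m/4\rfloor}. \tag{5}$$

The number $g^*$ and the vector $y_0-y^*$ do not depend on the rule, so the rule may be told both.

The idea is to divide the multipliers into blocks of four, called *levels*, each much slower than the preceding one. A slower block affects the gradient only when the faster blocks are near their centers. Within a block, the gradient direction changes only at certain moments, called *turns*. An adversary chooses each new direction so that its line misses the lines used earlier. This keeps the block away from its center, and from any known route to the center, for $N$ turns. After every turn the adversary displaces the center of the next faster block, which must then make $N$ turns again. The costs of the levels therefore multiply.

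### A. A family of dual functionals

Dividing $f_0,\dots,f_m$ by $c$ turns the functional $g_1$ into $g_c=g_1/c$, so it suffices to treat $c=1$. Until Part D we take $m=4L$.

Let $N$ be an integer, sufficiently large in terms of $m$. The letter $K$ denotes constants depending only on $m$. Put

$$T=N^L,\qquad \theta=T^{-5},\qquad \gamma=10^{-5},$$

$$w_L=1,\qquad \delta_i=\theta^{2N+2}w_i,\qquad w_{i-1}=\delta_i^{20},\qquad \lambda=\delta_1^{10}.$$

We use the variable $z=D(y-y^*)=(z_1,\dots,z_L)$, where $z_i\in R^4$ and $D$ multiplies block $i$ by $\lambda^{i/2}$. We write $z_{\ge i}$ and $z_{>i}$ for the tails of $z$. The initial point has $z_i=0$ for $i<L$ and $z_L=\lambda^{L/2}(1,0,0,0)$.

A *radius* is a number $2^j$ with $j$ an integer. Let $S\subset R^4$ consist of $0$ and all vectors whose norm is a radius. A *piece* is an element $\pi\in S^L$. Writing $\mathbf 1$ for an indicator, define

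$$\Psi_i(\pi)=\sum_{l=i}^L\Big[\tfrac12\|\pi_l\|^2+e_l(\pi_l)\Big]+\sum_{l=i}^{L-1}\Big[\gamma\|\pi_l\|^2\,\mathbf 1(\pi_{>l}\ne0)+h_l(\pi_l,\pi_{l+1})\Big],$$

$$F_i(z)=\max_{\pi}\{\langle\pi_{\ge i},z_{\ge i}\rangle-\Psi_i(\pi)\},\qquad F=F_1 .$$

The functions $e_l$ and $h_l$ are initially zero, and the adversary only increases them. Each $e_l$ will be smooth on $R^4$ and zero near the origin, each $h_l$ will be lower semicontinuous on $S\times S$, and

$$e_l\ge0,\qquad\|\nabla^2e_l\|\le\gamma,\qquad 0\le h_l(p,p')\le\delta_{l+1}^5\|p'\|^2. \tag{6}$$

A piece attaining $F(z)$ is *active* at $z$. Locally, $F$ is a maximum of affine functions over a compact index set, upper semicontinuous in the index. Therefore $\partial F(z)$ is the convex hull of the active pieces [10, Ch. VI].

We call the iterates *queries*. The adversary answers a query $z$ as if $-F$ were the ordinary dual functional. It finds $\tilde z$ and $\bar\pi$ with

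$$\tilde z=z-D^2\bar\pi,\qquad\bar\pi\in\partial F(\tilde z), \tag{7}$$

and reports the value $-F(\tilde z)-\frac12\|D\bar\pi\|^2$ and the gradient $-D\bar\pi$. It *records* at most $m+1$ pieces, active at $\tilde z$, whose convex hull contains $\bar\pi$. The next query is $z-aD^2\bar\pi$ for some $a\ge0$. We consider the first $T$ queries.

Let $V_i(p,z)$ be the maximum defining $F_i(z)$, restricted to pieces with $\pi_i=p$. Then

$$V_i(p,z)=\langle p,z_i\rangle-\tfrac12\|p\|^2-e_i(p)+W_i(p,z),$$

where $W_L=0$ and, for $i<L$,

$$W_i(p,z)=\max_{\pi_{>i}}\big\{\langle\pi_{>i},z_{>i}\rangle-\Psi_{i+1}(\pi)-h_i(p,\pi_{i+1})-\gamma\|p\|^2\mathbf 1(\pi_{>i}\ne0)\big\}.$$

*Lemma 1:* Suppose (6) holds, and put $h_0=0$.

a) We have $0.4\|z_{\ge i}\|^2\le F_i(z)\le0.5\|z_{\ge i}\|^2$.

b) A piece active at $z$ has $\|\pi_{\ge i}\|\le2\|z_{\ge i}\|$. In (7), $\|\tilde z_{\ge i}-z_{\ge i}\|\le4\lambda\|z_{\ge i}\|$.

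c) We have $0\le W_i\le\frac12\|z_{>i}\|^2$. The functions $W_i(p,\cdot)$ and $F_{i+1}$ have Lipschitz constant $2b$ on $\{\|z_{>i}\|\le b\}$. If $2\gamma\|p\|^2>\|z_{>i}\|^2$, only the zero tail attains $W_i(p,z)$.

d) If $\pi$ is active at $z$ and $\pi_{\ge i}\neq0$, then $\pi_{>i}$ attains $W_i(\pi_i,z)$, and $\pi_i$ maximizes $V_i(p,z)-h_{i-1}(\pi_{i-1},p)$ over $p\in S$.

*Proof:* By (6), $\frac12\|\pi_{\ge i}\|^2\le\Psi_i(\pi)\le0.51\|\pi_{\ge i}\|^2$. This gives the upper bounds in a) and c) and the last assertion of c). For the lower bound in a), take $\pi_l=t_lz_l\in S$ with $t_l\in[2/3,4/3]$.

Comparison with the zero tail shows that a maximizing tail has at most twice the norm of the corresponding tail of $z$. This gives b) and the rest of c).

Finally, apart from $\Psi_i$ and $h_{i-1}$, the terms of $\Psi_1$ depend on $\pi_{\ge i}$ only through indicators. Replacing a nonzero tail cannot increase these, which gives d). Q.E.D.

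### B. The adversary

Each level is open or closed. Initially only level $L$ is open. At each query the adversary *visits* the lowest open level. A visit may result in a *turn*. A turn at level $i>1$ opens level $i-1$, which is then visited at the same query. When the visits are over, the query is answered.

After the answer, level $1$ closes if it has made $N$ turns since it was opened. A level $i>1$ closes when the level opened at its $N$th turn closes. An open level is *waiting* until its first turn and *running* afterwards.

Since level $1$ makes at most one turn per query, **level $L$ is open at all $T=N^L$ queries**.

A turn gives the level a new *direction* $\bar p\in S\setminus\{0\}$ and a *cap*

$$U_i=\{p\in S:\|p-\bar p\|<\delta_i\|\bar p\|\}.$$

The set $Q_i$ consists of $0$, all directions ever given to level $i$, and the $i$th components of all recorded pieces. It has at most $KT$ elements. When one level is under discussion we omit the index $i$ from $e,w,\delta,Q,V,W$.

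*Opening a level.* Suppose level $i<L$ is opened at the query $\hat z$. Put $R_0=\|\hat z_{>i}\|$ and $A=\sqrt w\,R_0^2$. By Lemma 1a, one of the two values $\alpha\in\{0,2A\}$ satisfies

$$|F_{i+1}(\hat z)-\alpha-\gamma s^2|\ge A\quad\text{for every radius } s. \tag{8}$$

Choose such an $\alpha$, and let $r$ be the largest radius with $\gamma r^2<F_{i+1}(\hat z)-\alpha$. Then $R_0\le r\le250R_0$. Set the *center* $\zeta$ to $0$ and put

$$h_i(p,p')=\alpha+\langle p,\zeta\rangle\,\mathbf 1(\|p\|\le r),\qquad p'\in U_{i+1}. \tag{9}$$

Formula (9) is updated whenever $\alpha$ and $\zeta$ are changed below. For level $L$ we take $R_0=\lambda^{L/2}$, $r=0$ and $\zeta=0$.

*Geometry of an open level.* Put $v=z_i-\zeta$ and, for $p\in S$,

$$\varphi(p,z)=\langle p,v\rangle+\langle p,\zeta\rangle\mathbf 1(\|p\|>r)-e(p),$$

$$o(p)=\nabla e(p)-\zeta\,\mathbf 1(\|p\|>r),\qquad \ell(p)=o(p)+\operatorname{span}\{p\}.$$

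We shall have $\|\zeta\|\le\gamma r$, so $\|o(p)\|\le2\gamma\|p\|$. Note that $\ell(0)=\{0\}$.

When $\|p'\|=\|p\|$ we have $\langle p'-p,p\rangle=-\frac12\|p'-p\|^2$. Hence, by (6), for such $p'$,

$$v=o(p)+\tau p,\quad\tau\ge\tfrac12\quad\Longrightarrow\quad\varphi(p',z)\le\varphi(p,z)-\tfrac15\|p'-p\|^2. \tag{10}$$

In particular, each sphere contains at most one $p$ admitting such a representation of $v$.

A radius $s$ is a *candidate* if $0.74s\le\|v\|\le1.52s$. For $v\ne0$ there is either one candidate or two consecutive ones. On a candidate sphere, the maximizer $p$ of $\varphi$ has $\langle p,v\rangle>0$. The Lagrange condition then gives $v=o(p)+\tau p$ with $0.73\le\tau\le1.53$.

*A visit* consists of four steps.

*Step 1 (displacing the center).* If $i<L$ and the level is waiting, replace $(\alpha,\zeta)$ by $(\alpha+rwR_0,\ \zeta+\zeta')$. Here $\|\zeta'\|\le wR_0$, and $\zeta'$ is chosen so that the new $v$ satisfies

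$$\operatorname{dist}\big(v,\ell(q)+\operatorname{span}\{q'\}\big)\ge\theta wR_0\qquad(q,q'\in Q,\ \|q\|\le r). \tag{11}$$

This is possible because each of the $KT^2$ conditions excludes a fraction at most $K\theta$ of the ball. The change does not decrease $h_i$, and at all times $\|\zeta\|\le TwR_0\le\gamma r$.

*Step 2 (selecting radii).* A waiting level $i<L$ selects the candidates not exceeding $r$. Level $L$ selects all candidates at the first query. A running level writes $v=o(\bar p)+\bar\tau\bar p$. If $\bar\tau<0.7$, it selects all candidates. If $\bar\tau\ge0.7$, it selects only $\|\bar p\|/2$, and only if this radius is a candidate.

*Step 3 (bending).* Treat each selected radius as follows, the larger one first. Let $p$ maximize $\varphi$ on its sphere, write $v=o(p)+\tau p$, and put

$$\rho=\tfrac1{10}\operatorname{dist}(p,Q).$$

Choose $p^*$ on the same sphere with $\|p^*-p\|\le T^{-2}\rho$, at distance at least $\theta\rho$ from every subspace $\operatorname{span}\{v-o(q),q,q'\}$ with $q,q'\in Q$. These are at most $KT^2$ proper subspaces of $R^4$. Each excludes a fraction at most $K\theta T^2$ of the available spherical area, so $p^*$ exists. Consequently,

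$$\operatorname{dist}\big(v-tp^*,\ell(q)+\operatorname{span}\{q'\}\big)\ge t\theta\rho\qquad(t\ge0,\ q,q'\in Q). \tag{12}$$

Put $\xi=v-o(p^*)-\tau p^*$, so that $\|\xi\|\le2T^{-2}\rho$. Fix a smooth $\chi:R^4\to[0,1]$ equal to $1$ on the ball of radius $1/2$ and to $0$ outside the unit ball. Add to $e$ the function

$$u\mapsto\chi\big((u-p)/\rho\big)\,\big(H+\langle\xi,u-p\rangle\big),\qquad H\in\{2T^{-2}\rho^2,\ 4T^{-2}\rho^2\}. \tag{13}$$

This function is nonnegative, and it vanishes near $Q$ and near all the other spheres. Its Hessian has norm at most $KT^{-2}$. At most $2T$ such functions are added at each level, so the conditions on $e$ in (6) persist. After the addition $v=o(p^*)+\tau p^*$, so $p^*$ is the new maximizer of $\varphi$ on its sphere.

The *score* of a radius $s$ is $\max_{\|p\|=s}V(p,z)$. If the radius being treated is the smaller of two candidates, choose $H$ to maximize the absolute difference of their scores. Otherwise choose either value.

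*Step 4 (turning).* A candidate with the highest score *wins*. If it was selected, a turn occurs, and its $p^*$ becomes the direction $\bar p$.

### C. Analysis of the adversary

We prove the following statement by induction over the visits and answers.

**(H)** Let $\pi$ be active at the point $\tilde z$ of an answer. If level $i$ is waiting, then $\pi_{>i}=0$. If level $i$ is running, then either $\pi_{\ge i}=0$, or else $\pi_i=\bar p$ and $\|\pi_{>i}\|\le10\|\bar p\|/\delta_i$.

Lemmas 2–5 form the induction step. They assume (H) for earlier answers and their own conclusions for earlier visits. They also show that the construction is well defined and preserves (6).

For an open level, let $M$ be the largest of $R_0$, the present $\|v\|$, and the values of $\|v\|$ at all queries from its first turn onward.

By (H), a running level moves only along $-\bar p$. Thus $v\in\ell(\bar p)$, as Step 2 requires, and $Q$ gains only the new directions. Each step moves $z_{>i}$ by at most $10\lambda/\delta$ times the displacement of $z_i$, and that displacement is at most $2M$. While the level waits, $z_{>i}$ does not move. Hence, for $i<L$,

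$$\|z_{>i}-\hat z_{>i}\|\le20T\lambda M/\delta\le\delta^8M. \tag{14}$$

*Lemma 2:* Suppose an open level has made $k\le N$ turns since it was opened. At the present query (after Step 1, if it applies),

$$\|v\|\ge\theta^{2k+2}wM\ge\delta M.$$

If the level is visited, every $\rho$ in Step 3 satisfies the same bounds.

*Proof:* Let $p$ be a maximizer in Step 3, before bending. Call $q\in Q$ *close* if $\|p-q\|<\|p\|/2$. A close $q$ satisfies

$$\|q\|=\|p\|,\qquad\langle v,q\rangle\ge0.6\|q\|^2,\qquad\operatorname{dist}(v,\ell(q))\le2\|p-q\|. \tag{15}$$

The current direction is never close. If it were, (15) would give $\bar\tau\ge0.7$, and its radius would not have been selected.

Since $\|p\|\ge\|v\|/1.52$, it suffices to bound $\|v\|$, and $\operatorname{dist}(v,\ell(q))$ for each close $q$, from below by $\theta^{2k+1}wM/K$.

Let $k=0$. For $i<L$ the bounds follow from (11), because a selected radius is at most $r$ and then $M\le KR_0$. For $i=L$ we have $Q=\{0\}$ and $\|v\|=M$.

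Let $k\ge1$. Write $v_k,p_k,\rho_k,M_k$ for the quantities at the $k$th turn, and put $s_k=\|p_k\|$. Then

$$\rho_k\ge\theta^{2k}wM_k,\qquad v=v_k-tp_k\ \ (t\ge0),\qquad M=\max\{M_k,\|v\|\}.$$

*Long move: $t\ge0.02$.* Here $\|v\|\le77ts_k$, so $M\le105tM_k$. By (12), for all $q,q'\in Q\setminus\{p_k\}$,

$$\operatorname{dist}\big(v,\ell(q)+\operatorname{span}\{q'\}\big)\ge\theta^{2k+1}wM/105. \tag{16}$$

This gives both bounds, the one on $\|v\|$ by taking $q=q'=0$.

*Short move: $t<0.02$.* Here $\bar\tau\ge0.7$, $M=M_k$, and $\|v\|\ge0.72s_k\ge7\rho_k$. Only $s_k/2$ can be selected. Suppose it is, so that $\|v_k\|\le0.78s_k$.

Turn $k$ did not follow a short move, since that would give $\|v_k\|\ge0.72s_{k-1}=1.44s_k$. Hence (11) or (16), applied at turn $k$, gives

$$\operatorname{dist}\big(v_k,\ell(q)+\operatorname{span}\{q'\}\big)\ge\theta^{2k}wM \tag{17}$$

for $q,q'\in Q\setminus\{p_{k-1},p_k\}$ with $\|q\|=s_k/2$. (For $k=1$ omit $p_{k-1}$. If also $i=L$, there is no such $q$.)

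A close $q$ is not $p_{k-1}$. Otherwise $v_k\in\ell(q)$ and $\|v_k\|\ge1.48\|q\|$, while $\langle v_k,q\rangle>0$ by (15). Step 2 at turn $k$ would then have given $s_k=\|q\|/2$, whereas $s_k=2\|q\|$.

Next, some $q'\in Q\setminus\{p_{k-1},p_k\}$ has $\|p_k-q'\|\le20\rho_k$. Take the nearest point that defined $\rho_k$, unless it is $p_{k-1}$. In that case $10\rho_k\ge s_k/2$, because $p_{k-1}$ was not close, and $q'=0$ serves.

Now (12) and (17) give, for every close $q$,

$$\operatorname{dist}(v,\ell(q))\ge\max\{t\theta\rho_k,\ \theta^{2k}wM-20t\rho_k\}\ge\theta^{2k+1}wM/21.\qquad\text{Q.E.D.}$$

By Lemma 2, a new direction of norm $s$ lies at distance at least $9\rho\ge6\delta s$ from the earlier elements of $Q$. The caps of a level are therefore disjoint, and $h_{i-1}(p,\cdot)$ is constant on each of them.

Also, a new cap contains no component of a recorded piece. By (H), this remains true while the level below is waiting. Thus **neither (9) nor (13) ever alters a recorded piece**.

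*Lemma 3:* a) Let level $i<L$ be open, and let $\|z'_{>i}-\hat z_{>i}\|\le wR_0$. Then $E=F_{i+1}(z')-\alpha$ lies in $(0,4\gamma r^2)$, and

$$W(p,z')=\begin{cases}E-\langle p,\zeta\rangle-\gamma\|p\|^2,&\|p\|\le r,\\ 0,&\|p\|>r.\end{cases}$$

In the second case only the zero tail attains the maximum.

b) At a visit to any level, $V(\cdot,z)-\varphi(\cdot,z)$ is constant on each candidate sphere. If $\|p\|$ is not a candidate, then

$$V(p,z)\le F_i(z)-10^{-3}(\|p\|^2+\|v\|^2). \tag{18}$$

*Proof:* a) We apply Lemma 4 below to the earlier visit to level $i+1$ that opened level $i$. If $s'$ is the norm of the direction of level $i+1$, that lemma gives $R_0\le7s'/\delta_{i+1}$. Hence $z'$ belongs to the set $B_{i+1}$ defined there. Moreover, (9) satisfies

$$0\le h_i\le2A+2TrwR_0\le3A\le\delta_{i+1}^5s'^2,$$

which verifies the last condition in (6).

By Lemma 4a, the best nonzero tail in $W(p,z')$ has $\pi_{i+1}\in U_{i+1}$. Its value is therefore

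$$E-\langle p,\zeta\rangle\mathbf 1(\|p\|\le r)-\gamma\|p\|^2.$$

The change in $E$ since the opening, plus $r\|\zeta\|$, is at most $4wR_0^2+2TrwR_0<A$. By (8), the displayed value is positive for $\|p\|\le r$ and negative for $\|p\|\ge2r$.

b) Let $i<L$. If $\|v\|\le R_0/\gamma$, then (14) and Lemma 2 show that part a) applies at $z$. If $\|v\|>R_0/\gamma$, they give $\|z_{>i}\|\le2\gamma\|v\|$. In that case every candidate exceeds $r$, and $W=0$ on its sphere by Lemma 1c. This proves the first assertion, which is immediate for $i=L$.

In each case, $V(p,z)$ differs from a constant minus $\frac12\|p-v\|^2$ by at most $3\gamma(\|p\|^2+\|v\|^2)$. Some point of $S$ is within $\|v\|/3$ of $v$. If $\|p\|$ is not a candidate, then

$$\tfrac12(\|p\|-\|v\|)^2-\tfrac1{18}\|v\|^2\ge0.002(\|p\|^2+\|v\|^2).$$

Since $\gamma=10^{-5}$, (18) follows. Q.E.D.

Suppose there are two candidates and the smaller is selected. By Lemma 3b, the two choices of $H$ give it scores differing by $2T^{-2}\rho^2$. After Step 3, therefore,

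$$\text{the scores of the two candidates differ by at least } T^{-2}\rho^2\ge\delta^3s^2, \tag{19}$$

where $s$ is either candidate.

*Lemma 4:* Suppose level $i$ is running at the end of a visit at $z$, and put $s=\|\bar p\|$. Then $s$ is the winner and $\|z_{\ge i}\|\le7s/\delta$. Moreover, for every $z'$ in

$$B_i=\{z':\|z'_{\ge i}-z_{\ge i}\|\le\delta^5s\}$$

we have $\|z'_{>i}\|\le5s/\delta$ and the following.

a) $V(p,z')\le V(\bar p,z')-\delta^4s^2$ for $p\in S\setminus U_i$.

b) $V(\cdot,z')-\varphi(\cdot,z')$ is constant on $U_i$.

c) If $s\le r$, then $z'\in B_{i+1}$. If $s>r$, only the zero tail attains $W(p,z')$ for $p\in U_i$.

These statements persist while a lower level is open, since $\Psi_i$ is not changed during that time.

*Proof:* We first show that the score of $s$ exceeds that of any other candidate by at least $\delta^3s^2/2$. At a turn, (19) gives the larger margin $\delta^3s^2$.

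Without a turn we have $\bar\tau\ge0.7$ and $\|v\|\le1.52s$, so the candidates are among $s/2,s,2s$. If $s/2$ is a candidate, it was selected and lost, and (19) applies.

If $2s$ is a candidate, its maximizer $p$ is nearly parallel to $\bar p$, so $\langle p-\bar p,\bar p\rangle>0$. At the last turn, $V(\bar p,\cdot)-V(p,\cdot)$ was at least $\delta^3s^2$. Motion along $-\bar p$ increases this difference, and $e(p)$ and $e(\bar p)$ have not changed. By (14) and Lemma 1c, the motion of $z_{>i}$ changes the difference by at most $K\delta^8M^2\le K\delta^6s^2$. This proves the claim.

Lemma 2 gives $M\le1.52s/\delta$. Also $\|z_i\|\le2M$ and, by (14), $\|z_{>i}\|\le2M$. The stated norm bounds follow.

By the claim, (10) and (18), we have $V(\bar p,z)-V(p,z)\ge\delta^3s^2/2$ outside $U_i$. Passing to $z'$ changes this difference by at most $(\|p\|+Ks/\delta)\delta^5s$. This proves a), where for $\|p\|>2s$ we use the stronger bound (18).

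Parts b) and c) are immediate for $i=L$, so let $i<L$. If $\|v\|\le R_0/\gamma$, then

$$\|z'_{>i}-\hat z_{>i}\|\le\delta^8M+\delta^5s\le wR_0.$$

Thus $z'\in B_{i+1}$ and Lemma 3a applies. Otherwise $s>r$ and $\|z'_{>i}\|\le3\gamma\|v\|$, and Lemma 1c applies. Q.E.D.

*Lemma 5:* The answer to the present query satisfies (H).

*Proof:* Let $i$ be the lowest open level after the visits.

Suppose first that it is waiting. Then the winner $s$ exceeds $r$, and $\|z_{\ge i}\|\le3s$. By (18) and (19), every $p$ with $\|p\|\le r$ has $V(p,z)$ at least $\delta^3s^2$ below the winning score. Passing to $\tilde z$ changes the difference by at most $K\lambda s^2$, and $h_{i-1}\le\delta^5s^2$ on the winning sphere.

By Lemma 1d, an active piece therefore has $\pi_{\ge i}=0$ or $\|\pi_i\|>r$. Lemma 3a applies at $\tilde z$ by Lemma 1b, so in both cases $\pi_{>i}=0$. This proves (H) for all open levels.

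Suppose now that level $i$ is running. Then $\tilde z\in B_i$ by Lemmas 1b and 4. Consider any $l\ge i$ with $\tilde z\in B_l$, using the notation of level $l$, and let $\pi$ be active with $\pi_{\ge l}\neq0$.

Lemmas 1d and 4a, with (6), give $\pi_l\in U_l$. Since $h_{l-1}(\pi_{l-1},\cdot)$ is constant on $U_l$, Lemma 4b shows that $\pi_l$ maximizes $\varphi(\cdot,\tilde z)$ there. The cap is relatively open in its sphere, so

$$\tilde z_l-\zeta=o(\pi_l)+\tau\pi_l,$$

and $\tau\ge0.7$ by the sizes of $U_l$ and $B_l$. By (10), all such $\pi_l$ equal one vector $p$.

By (7), $z_l-\tilde z_l$ is then a nonnegative multiple of $p$, so $v=o(p)+\tau'p$ with $\tau'\ge0.7$. We also have $v=o(\bar p)+\bar\tau\bar p$, and $\bar\tau\ge\frac12$ because $p\in U_l$. A second use of (10) gives $p=\bar p$. Lemmas 1b and 4 give $\|\pi_{>l}\|\le10\|\bar p\|/\delta_l$. Thus (H) holds at level $l$.

By Lemma 4c, either $\tilde z\in B_{l+1}$ and the argument repeats, or all active pieces have $\pi_{>l}=0$ and (H) holds at all higher levels. Q.E.D.

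### D. Proof of Proposition 1

Level $L$ is open at all $T$ queries, so Lemma 2 gives $\|z_L\|\ge\delta_L\lambda^{L/2}$ at each of them. By Lemma 1,

$$F(\tilde z)\ge0.4\|\tilde z\|^2\ge0.1\,\delta_L^2\lambda^L\ge\lambda^{L+1}. \tag{20}$$

Since $F(0)=0$, convexity gives $\langle\bar\pi,\tilde z\rangle\ge F(\tilde z)$. Hence

$$\|D\bar\pi\|\ge0.4\,\lambda^{L/2}\|\tilde z\|\ge\lambda^{L+1}. \tag{21}$$

It remains to exhibit one problem that produces all the answers. Put $d=y-y^*$. Each recorded piece defines an affine function of $d$ with slope $D\pi$ and constant term $-\Psi_1(\pi)\le0$. For general $m$, take $L=\lfloor m/4\rfloor$ and append $m-4L$ coordinates in which these slopes and the initial $d$ are zero.

To this finite list add the $2m$ functions $\pm\sigma d^j$. By (20), we may take $\sigma>0$ so small that these lie strictly below the value $F(\tilde z)$ used in each answer. Denote the resulting functions by $\langle u_l,d\rangle-b_l$, and their maximum by $P(d)$.

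The function $\Psi_1$ was only increased, and never at a piece already recorded. So at each answer's point $\tilde z$, the function $P$ has the value used in that answer, and the pieces recorded there are active. Thus (7) remains valid for $P$, and every answer is the true value and gradient of

$$d\mapsto\max_{d'}\{-P(d')-\tfrac12\|d'-d\|^2\}.$$

The answers, and hence the stepsizes (3), do not depend on $y^*$. Choose the coordinates of $y^*$ so large that $y^*$, $y_0$ and all $T$ points $\tilde y_k$ are positive. Consider the linear program

$$\text{minimize }\sum_l\big(b_l+\langle u_l,y^*\rangle\big)x_l\quad\text{subject to}\quad-\sum_lx_lu_l\le0, \tag{22}$$

with $x$ in the unit simplex $X$.

Its dual functional is $g_0(y)=-P(y-y^*)$ for $y\ge0$. A mixture of the added functions shows that it is strictly feasible. Since $P(0)=0$ and $P(d)\ge\sigma\max_j|d^j|$, we have $g^*=0$, and $y^*$ is the only multiplier. Assumptions 1 and 2 therefore hold.

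By Property 1 and the positivity of the $\tilde y_k$, iteration (2) applied to (22) reproduces the adversary's sequence. Hence (20) and (21) give (4) for all $k<N^L$, provided $\lambda^{L+1}\ge\epsilon$.

Finally, $\lambda^{L+1}$ is a power of $\theta^{2N+2}$ whose exponent depends only on $m$. So $\lambda^{L+1}\ge N^{-KN}$. For small $\epsilon$, the choice

$$N=\left\lfloor\frac{\ln(1/\epsilon)}{K\ln\ln(1/\epsilon)}\right\rfloor$$

gives $\lambda^{L+1}\ge\epsilon$ and the range (5). Q.E.D.

## IV. Consequences for Modified Stepsize Rules

The first consequence is that no rule of the form (3) has the kind of guarantee that bisection provides for one constraint.

*Proposition 2:* Consider rules (3) on problems (1) satisfying Assumptions 1 and 2, with $y_0$ within distance $1$ of a multiplier. Suppose that, for every small $\epsilon$, some rule attains $g^*-g_c(y_k)<\epsilon/c$ on all such problems within $O(\ln^{\nu}(1/\epsilon))$ iterations, where $m\ge4$ is fixed. Then $\nu\ge\lfloor m/4\rfloor$.

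In particular, for $m\ge8$ no rule guarantees a bound $B\kappa^k/c$ on the dual error with $B$ and $\kappa<1$ depending only on $m$. Nor is there an iteration bound polynomial in $m$ and $\ln(1/\epsilon)$.

*Proof:* Compare the assumed bound with (5) as $\epsilon\to0$. A geometric rate would give $\nu=1$. A polynomial bound would give a single $\nu$ for all $m$. Q.E.D.

The construction also applies to unconstrained minimization. There the rule may use the iterates themselves.

*Proposition 3:* Let $m\ge4$ and $0<\epsilon\le\epsilon_m$. Consider any deterministic method

$$y_{k+1}=y_k-a_k\nabla f(y_k),\qquad a_k\ge0,\qquad\|y_0\|=1,$$

in which $a_k$ depends on the iterates so far and on the values and gradients of $f$ at those iterates. There is a convex function $f$ on $R^m$ whose gradient has Lipschitz constant $1$ and whose unique minimizer is the origin, with $f(0)=0$, such that $f(y_k)\ge\epsilon$ and $\|\nabla f(y_k)\|\ge\epsilon$ throughout the range (5).

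*Proof:* Rotate coordinates so that $y_0$ is the initial point of Section III with $y^*=0$. The iterates are then functions of the data in (3). Take $f(y)=\min_{y'}\{P(y')+\frac12\|y'-y\|^2\}$. Q.E.D.

Table I compares the number of minimizations needed in several settings.

**TABLE I.** Number of minimizations needed for accuracy $\epsilon$ (fixed $m$, initial distance at most $1$)

| Update | Problems | Number |
|---|---|---|
| Rule (3) | strictly concave quadratic $g_c$ | at most $2m+1$ |
| Rule (3) | convex, $m=1$ | $O(\ln(1/\epsilon))$ |
| Cutting plane method on $g_c$ [14] | convex | $O(m\ln(1/\epsilon))$ |
| Rule (3) (Proposition 1) | linear, $m\ge4$, worst case | at least $\beta_m[\ln(1/\epsilon)/\ln\ln(1/\epsilon)]^{\lfloor m/4\rfloor}$ |

In the first row, $m$ ordinary steps reveal the relevant eigenvalues of $-\nabla^2g_c$, and their reciprocals are then used as stepsizes. The last two rows use the same kind of information. The gap between them is due to the requirement that each update be a nonnegative multiple of the current gradient.

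The lower bound covers the extrapolation rules of [3], with or without an upper limit on the stepsize. It also covers the schedules of [1], [17], the deterministic adaptive rule of [6], and the rule of Barzilai and Borwein [2] wherever that rule is defined. Since minimization is exact in our examples, the bound applies to any guarantee that allows exact minimization as a special case.

We close with the limits of the result. The linear program depends on the rule and on $\epsilon$, and it has up to $(m+1)T+2m$ variables. Proposition 1 therefore concerns uniform guarantees and does not deny fast eventual convergence on a fixed problem. The proof does not cover negative stepsizes, randomized rules, returns to earlier iterates (as in a backtracking search), or changes of $c$. We do not claim that the exponent $\lfloor m/4\rfloor$ is the best possible, and the result does not decide whether a uniform geometric rate exists for $2\le m\le7$.
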